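# Polynomial exposure-response curves in high dimensions: A sharp $n^{3/4}$ sparsity threshold for the nonlinear terms under a normal treatment model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of a continuous treatment when there are $p\ge n$ potential confounders. The treatment follows a normal linear model. The outcome regression is a fixed-degree polynomial in the treatment plus a linear function of the covariates. Both covariate coefficient vectors are $s$-sparse, the outcome errors are sub-Gaussian, and the covariates have an unknown, well-conditioned, sub-Gaussian law. Root-$n$ estimation of the linear term of the curve requires $s\log p=O(\sqrt n)$. We show that the minimax rate for the nonlinear terms is
$$n^{-1/2}+(s\log p/n)^2,$$
provided $\log p\le\sqrt n$, $s\le p^\gamma$ for some $\gamma<1/2$, and $s\log p\le n/\log^2n$. These terms can therefore be estimated at the root-$n$ rate exactly when $s\log p=O(n^{3/4})$, and we give valid Wald intervals below that threshold. The proof rests on a dimension-free decomposition of the third cumulant of any sub-Gaussian vector. Under a further condition on the covariates, the threshold for the coefficient of degree $k\ge3$ is $n^{(k+1)/(k+2)}$. The optimal estimator uses exhaustive search. A polynomial-time version reaches $n^{2/3}$, and a low-degree lower bound suggests that this gap is intrinsic.

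## 1 Introduction

Adjustment for many confounders usually rests on sparsity. If the treatment and outcome regressions each involve $s$ of $p$ covariates, each can be estimated with error $\epsilon=(s\log p/n)^{1/2}$. Double selection and doubly robust estimators have bias of order $\epsilon^2$, so their intervals are valid when $s\log p=o(\sqrt n)$ (Belloni et al., 2014; Farrell, 2015; Chernozhukov et al., 2018). For a linear coefficient with unknown design covariance, this restriction cannot be removed (Cai and Guo, 2017).

Antonelli, Papadogeorgou and Dominici (2022) drew attention to continuous treatments in this setting. They fitted a normal treatment model and an outcome model additive in the treatment, both under sparsity priors, and regressed the pseudo-outcome of Kennedy et al. (2017) on a cubic polynomial. Their variance theory, developed for binary treatments, asks both posteriors to contract faster than $n^{-1/4}$. This is again the $\sqrt n$ restriction. The reason to fit a curve, however, is to learn how the response departs from a straight line. It is not clear that this part of the curve needs as much sparsity as the slope.

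Existing improvements on the product rate do not answer that question. Higher-order estimators of dose-response curves use smoothness of the nuisance functions (Bonvini and Kennedy, 2022; Zhang et al., 2026). For a linear effect with non-normal treatment errors, Mackey et al. (2018) reached sparsity of order $n^{2/3}/\log p$, and Jin et al. (2025) obtained robustness of any order from residual cumulants. The same papers identify normal errors as a barrier: with them, no use of black-box fits improves on the product rate for the linear effect. Bonhomme et al. (2024, 2026) give general constructions of higher-order orthogonal moments. If the covariates themselves are normal, linear confounding can only distort the slope, a fact related to the moment identities of Chen et al. (2024). Hall and Li (1993) showed that such linearity holds approximately for most directions of a non-normal vector. A uniform guarantee must also cover the exceptional directions.

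In this paper we find the minimax rate for the nonlinear terms of a polynomial curve. We work with normal treatment errors, correctly specified sparse models, and an unknown, well-conditioned, sub-Gaussian covariate law. In the range of $(n,p,s)$ stated in the abstract, the rate is $n^{-1/2}+\epsilon^4$.

Using powers of the treatment residual as instruments reduces the bias from $\epsilon^2$ to $\epsilon^3$. That step is in the spirit of Mackey et al. (2018) and Jin et al. (2025). Our main contributions are to remove the $\epsilon^3$ term and to prove that $\epsilon^4$ cannot be removed. The $\epsilon^3$ term is the third cumulant of the covariates, evaluated at the errors of the two fits. We show that sub-Gaussianity alone allows this cumulant to be controlled by a matrix seminorm in which both regressions can be estimated much more accurately than in Euclidean norm.

## 2 Notation, estimands, and model assumptions

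We observe $n$ independent copies of $(X,T,Y)$. The vector $X\in\mathbb R^p$ contains covariates or basis functions of them, and its first coordinate is $1$. Under consistency and unconfoundedness, the exposure-response curve is $E\{Y(t)\}=E\{E(Y\mid T=t,X)\}$. For a fixed degree $K\ge2$, we assume
$$
T=a^\top X+\eta,\qquad Y=\sum_{k=1}^K\theta_kT^k+b^\top X+\xi, \tag{1}
$$
where $\eta\sim N(0,\sigma^2)$ is independent of $X$ and $E(\xi\mid X,T)=0$. The curve is then $\sum_k\theta_kt^k$ plus a constant. Our main estimand is $\theta_{2:K}=(\theta_2,\dots,\theta_K)$, which determines the curve up to an affine function.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable, $\|\cdot\|_{L^q}$ is its $L^q$ norm. Fix a constant $L$.

*Assumption 1 (covariates).* The eigenvalues of $\Sigma=E(XX^\top)$ lie in $[1/L,L]$, and $E\exp\{v^\top(X-EX)\}\le\exp(L\|v\|^2)$ for all $v$.

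*Assumption 2 (errors and coefficients).* We have $\sigma^2\in[1/L,L]$ and $\|a\|,\|b\|,\|\theta\|\le L$. Also $\operatorname{Var}(\xi\mid X,T)\ge1/L$ and $E(e^{z\xi}\mid X,T)\le e^{Lz^2}$ for all real $z$.

*Assumption 3 (sparsity).* Each of $a$ and $b$ has at most $s$ nonzero entries, where $s\ge1$, and $n\le p\le\exp(\sqrt n)$.

Let $\mathcal P$ be the class of laws satisfying (1) and these assumptions. Put
$$\lambda=(\log p/n)^{1/2},\qquad\epsilon=\lambda\sqrt s .$$
Limits are taken as $n\to\infty$, uniformly over the class in question. Constants $c,C$ may change from line to line and do not depend on $n,p,s$. Estimators may use $s$ and the constants defining the class.

The order-$j$ cumulant tensor of $X$ is the symmetric multilinear form
$$\kappa_j(x_1,\dots,x_j)=\operatorname{cum}(x_1^\top X,\dots,x_j^\top X).$$
The monic Hermite polynomials are denoted by $\mathrm{He}_k$.

## 3 Estimation and inference for the nonlinear terms

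Split the data into three folds of size $m=\lfloor n/3\rfloor$. We write $\mathbb E_m$ for the average over the fold in use.

### 3.1 The estimator given treatment and outcome fits

Let $r(t)=(1,t,\dots,t^K)^\top$. Given fits $\hat a,\hat b$, form the residual $R=T-\hat a^\top X$ and the instrumental variable estimator
$$
\hat\theta=(\hat\theta_0,\dots,\hat\theta_K)^\top=\hat Q^{-1}\,\mathbb E_m\{r(R)(Y-\hat b^\top X)\},\qquad \hat Q=\mathbb E_m\{r(R)r(T)^\top\}. \tag{2}
$$
The intercept $\hat\theta_0$ is discarded. With $\hat e=Y-\hat b^\top X-r(T)^\top\hat\theta$, define
$$\hat V=\hat Q^{-1}\,\mathbb E_m\{r(R)r(R)^\top\hat e^2\}\,\hat Q^{-\top}.$$
Like the naive variance of Antonelli et al. (2022), $\hat V/m$ treats the fits as fixed. Finally, let $Q_0=E\{r(\eta)r(T)^\top\}$, $\varphi=Q_0^{-1}r(\eta)\xi$ and $V=\operatorname{Var}(\varphi)$.

**Theorem 1.** *Assume (1), Assumptions 1 and 2, and $\epsilon\to0$. Let $\hat a,\hat b$ be independent of the fold used in (2). Suppose that $\delta=a-\hat a$ and $u=b-\hat b$ have norm $O_P(\epsilon)$. Then, for $1\le k\le K$,*
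$$
\hat\theta_k-\theta_k=\mathbb E_m\varphi_k+\frac{\kappa_{k+1}(u,\delta,\dots,\delta)}{k!\,\sigma^{2k}}+O_P(\epsilon^{k+2})+o_P(n^{-1/2}). \tag{3}
$$
*The eigenvalues of $V$ lie in $[c,C]$, $\hat V-V=o_P(1)$, and $\sqrt m\,V^{-1/2}\mathbb E_m\varphi$ converges in law to $N(0,I)$.*

The cumulant in (3) is $O_P(\epsilon^{k+1})$. Any fits that attain the usual rate thus give valid intervals for $\theta_{2:K}$ when $s\log p=o(n^{2/3})$. Examples are the Dantzig selector below, or draws from posteriors that contract at rate $\epsilon$ on a separate fold. To go further, the fits must be chosen so that the cumulant is small.

### 3.2 The structure of the remaining bias

Let $A$ be a tensor of order $j\ge3$ on $\mathbb R^p$, not necessarily symmetric. Write $A(v)$ for the $p\times p^{j-2}$ matrix obtained by putting $v$ in its first slot. With $e_1,\dots,e_p$ the standard basis, call $A$ *$H$-regular* if
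$$
\Big\|\sum_{l=1}^pA(e_l)A(e_l)^\top\Big\|\le H^2,\qquad\Big\|\sum_{l=1}^pA(e_l)^\top A(e_l)\Big\|\le H^2. \tag{4}
$$
These are the variance parameters of the matrix Khintchine inequality. They imply that a standard normal vector, whose length is about $\sqrt p$, has size only $O(H\sqrt{\log p})$ in the seminorm $v\mapsto\|A(v)\|$.

Let $\operatorname{Sym}A$ be the average of $A$ over all permutations of its slots. For $k\ge2$, let $\mathcal P_k(H)$ be the set of laws in $\mathcal P$ for which $\kappa_{k+1}=\operatorname{Sym}A$ with $A$ an $H$-regular tensor. For $k=2$ this is no restriction at all.

**Theorem 2.** *There is a universal constant $H_0$ with the following property. If a random vector $Z$ in $\mathbb R^p$ satisfies $Ee^{v^\top Z}\le e^{\|v\|^2/2}$ for all $v$, then $E(Z^{\otimes3})=\operatorname{Sym}A$ for an $H_0$-regular tensor $A$. In particular, $\mathcal P_2(H)=\mathcal P$ whenever $H\ge H_0(2L)^{3/2}$.*

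The symmetrization is needed. If one coordinate of $Z$ governs the variance of all the others, the cumulant itself satisfies (4) only with $H$ of order $\sqrt p$.

The proof couples $Z$ with a normal vector whose conditional laws are strongly log-concave. We do not claim this coupling as new. It builds on Talagrand's (1987) comparison theorem and the convex-order version in van Handel (2025), whose tensorization argument is due to J. Liu. The use of log-concave conditional laws comes from work on Talagrand's convexity problem (Hua et al., 2026). Appendix B derives everything we need from Talagrand's theorem.

For higher orders we use the following sufficient conditions. The Poincaré case follows from arguments of Kothari and Steinhardt (2017) and Li and Liu (2021).

**Proposition 1.** *Let a law in $\mathcal P$ satisfy one of two conditions: either $\operatorname{Var}F(X)\le L\,E\|\nabla F(X)\|^2$ for all smooth $F$, or $X$ splits into independent blocks of at most $L$ coordinates. Then it belongs to $\mathcal P_k(H)$ for all $2\le k\le K$, with $H$ depending only on $K$ and $L$.*

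### 3.3 Correcting the treatment and outcome fits

Fix $k\ge2$ and a constant $H$. To estimate all of $\theta_{2:K}$, take $k=2$ and $H=H_0(2L)^{3/2}$. Ties below are broken measurably.

*Initial fits (first fold).* Regress $T$ on $X$, and $Y$ on $(T,\dots,T^K,X)$, by the Dantzig selector of Candès and Tao (2007). For response $S$ and regressors $Z$, this minimizes $\|\beta\|_1$ subject to $\|\mathbb E_m\{Z(S-\beta^\top Z)\}\|_\infty\le C_1\lambda$, where $C_1$ is a large constant. In each fit, keep the $s$ coefficients of $X$ that are largest in magnitude. Call the results $\tilde a$ and $\tilde b$.

*The cumulant (first fold).* Take a $1/n$-net of the $2s$-sparse unit vectors, of size at most $p^{6s}$. For net points $x_1,\dots,x_j$ with $j\le k+1$, estimate $E\prod_i(x_i^\top X)$ by a median of means with $\lceil C_1s\log p\rceil$ blocks. Convert these estimates to cumulants of order $k+1$. Among $H$-regular tensors, choose $\hat A$ so that $\operatorname{Sym}\hat A$ has the smallest maximal discrepancy from these cumulants. Define
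$$
\mathcal A(v)=\begin{pmatrix}0&\hat A(v)\\\hat A(v)^\top&0\end{pmatrix},\qquad\mathcal A_l=\mathcal A(e_l).
$$
Then $\|\mathcal A(v)\|=\|\hat A(v)\|$ and $\|\sum_l\mathcal A_l^2\|\le H^2$.

*Matrix weights (second fold).* Using only $\hat A$ and the covariates of this fold, choose symmetric matrices $W_1,\dots,W_m$ to minimize
$$
\max_{l\le p}\|\mathbb E_m(WX_l)-\mathcal A_l\|+\lambda\|\mathbb E_m(W^2)\|^{1/2}. \tag{5}
$$
This is a matrix version of the balancing programs of Javanmard and Montanari (2014) and Athey et al. (2018). Let $\tilde\theta$ be estimator (2), computed on this fold with $\tilde a,\tilde b$. Estimate $\mathcal A(a)$ and $\mathcal A(b)$ by
$$
\begin{aligned}
\mathcal B_T&=\mathcal A(\tilde a)+\mathbb E_m\{W(T-\tilde a^\top X)\},\\
\mathcal B_Y&=\mathcal A(\tilde b)+\mathbb E_m\Big\{W\Big(Y-\sum_{j=1}^K\tilde\theta_jT^j-\tilde b^\top X\Big)\Big\}.
\end{aligned}
$$

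*Corrected fits.* Let $\hat a$ be the $s$-sparse vector $\alpha$ that minimizes
$$
\frac{\|\alpha-\tilde a\|}{\epsilon}+\frac{\|\mathcal A(\alpha)-\mathcal B_T\|}{\lambda+\epsilon^2}. \tag{6}
$$
Define $\hat b$ in the same way from $\tilde b$ and $\mathcal B_Y$. The final estimator is (2), computed on the third fold with $\hat a,\hat b$.

### 3.4 Convergence rates and validity of the intervals

**Theorem 3.** *Suppose $\epsilon\to0$.*

*(a) Uniformly over $\mathcal P$, the estimator with $k=2$ satisfies*
$$\|\hat\theta_{2:K}-\theta_{2:K}\|=O_P(n^{-1/2}+\epsilon^4).$$
*If $s\log p=o(n^{3/4})$, then $\sqrt m\,\hat V_{2:K}^{-1/2}(\hat\theta_{2:K}-\theta_{2:K})$ converges in law to $N(0,I)$, where $\hat V_{2:K}$ is the corresponding block of $\hat V$.*

*(b) For $2\le k\le K$, uniformly over $\mathcal P_k(H)$, the estimator built for that $k$ satisfies*
$$|\hat\theta_k-\theta_k|=O_P(n^{-1/2}+\epsilon^{k+2}).$$
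*If $s\log p=o(n^{(k+1)/(k+2)})$, then $\sqrt m\,(\hat\theta_k-\theta_k)/\hat V_{kk}^{1/2}$ converges in law to $N(0,1)$.*

Part (a) gives a valid Wald test of linearity. It also gives intervals for contrasts such as $E\{Y(t+h)-2Y(t)+Y(t-h)\}$. In terms of the accuracy of the fits, the requirement $\epsilon=o(n^{-1/4})$ has become $\epsilon=o(n^{-1/8})$. Only an upper bound on the sparsity is needed.

## 4 Limits of estimation in high dimensions

In this section $s\le p^\gamma$ for a fixed $\gamma<1/2$, and $L$ and $H$ are larger than a constant depending only on $K$.

### 4.1 Minimax lower bounds

**Theorem 4.** *Let $2\le k\le K$ and $\epsilon_*=\min\{\epsilon,(\log n)^{-k/2}\}$. There is $c>0$ such that, for large $n$, every estimator $\check\theta_k$ satisfies*
$$
\sup_{P\in\mathcal P_k(H)}P\big\{|\check\theta_k-\theta_k|\ge c(n^{-1/2}+\epsilon_*^{k+2})\big\}\ge\tfrac13 .
$$
*For $k=1$, the same holds over $\mathcal P$ with $\epsilon_*^2$ in place of $\epsilon_*^{k+2}$.*

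The case $k=1$ is the barrier of Cai and Guo (2017), included for comparison. Theorems 3 and 4 match whenever $\epsilon\le(\log n)^{-k/2}$. Together with Theorem 1, they show that root-$n$ estimation is possible if and only if

- $s\log p=O(n^{1/2})$, for $\theta_1$ over $\mathcal P$;
- $s\log p=O(n^{3/4})$, for $\theta_{2:K}$ over $\mathcal P$;
- $s\log p=O(n^{(k+1)/(k+2)})$, for $\theta_k$ over $\mathcal P_k(H)$, with $k\ge3$.

The proof explains the exponent $k+2$. The treatment depends on one sparse index of $X$, and the outcome depends on another. The second index is related to the first through $\mathrm{He}_k$. Each of these three links can have strength of order $\epsilon$ without being detected. The treatment link enters the induced bias $k$ times, and the other two enter once each.

### 4.2 Evidence for a computational gap

The initial fits and (2) take polynomial time and attain $n^{-1/2}+\epsilon^{k+1}$. The correction in Section 3.3 searches over sparse vectors. The next result gives evidence that this cost cannot be avoided. Say that a statistic has *order $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations.

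**Theorem 5.** *Let $2\le k\le K$ and $\epsilon\to0$. There are a constant $c>0$, a law $P_0$ for one observation, and a mixture $\bar P$ of $n$-fold products of laws in $\mathcal P_k(H)$, such that the following hold.*

*(a) Suppose an estimator of $\theta_k$ has error $o_P\{\epsilon^{k+1}(\log n)^{-k/2}\}$ uniformly over $\mathcal P_k(H)$. Then thresholding it gives a test of $P_0^n$ against $\bar P$ whose error probabilities tend to zero.*

*(b) Uniformly over statistics $F$ of order $D\le cs^2\log p/n$ under $P_0^n$,*
$$|E_{\bar P}F-E_{P_0^n}F|\le o(1)\,\{\operatorname{Var}_{P_0^n}(F)\}^{1/2}.$$

Part (b) is the samplewise low-degree criterion of Brennan et al. (2021). It covers all U-statistics of order $D$ and all polynomials of degree $D$. When $p$ is polynomial in $n$ and $s\log p\ge n^{2/3}$, it allows $D$ to be a power of $n$. It is evidence for a computational threshold at $n^{2/3}$ for $\theta_{2:K}$, up to logarithms. It is not a proof that all polynomial-time algorithms fail.

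## 5 Discussion

In model (1), the $\sqrt n$ sparsity barrier applies to the slope of the exposure-response curve but not to its nonlinear terms. Under the same assumptions, those terms admit root-$n$ inference up to $n^{3/4}$ and no further. An analysis can therefore give reliable evidence about curvature when it cannot give a reliable root-$n$ interval for the slope.

The assumptions matter. Both regressions in (1) must be correct, so the gain is in tolerance of slow fits and not of misspecification. Normality and constant variance of the treatment error are used in the expansion (3). The eigenvalue bound excludes covariates driven by a pervasive common factor. The lower bounds use the freedom to choose a non-normal, heteroscedastic outcome error, and we do not claim them for exactly normal outcome errors. Our optimal estimator is a theoretical construction, and we have not studied its performance in small samples.

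Two questions remain open. We do not know the minimax rate for an individual coefficient of degree $k\ge3$ over all of $\mathcal P$. Our bounds place its bias term between $\epsilon_*^{k+2}$ and $\epsilon^{k+1}$. We also do not know whether the same gain holds for derivatives of a curve that is only assumed to be smooth.

# Appendices

## A Proof of the expansion in Theorem 1

Condition on the fits. It suffices to treat the case $\|\delta\|,\|u\|\le C\epsilon$. Note that $R=\eta+\delta^\top X$, and that all fixed moments of $T$, $R$ and $\xi$ are bounded.

### A.1 The stochastic term

Gaussian integration by parts shows that $E\{\sigma^k\mathrm{He}_k(\eta/\sigma)T^j\}$ is zero for $j<k$ and equals $k!\sigma^{2k}$ for $j=k$. So $Q_0$ is triangular after a well-conditioned change of basis, and $\|Q_0^{-1}\|\le C$. The matrix $Q=E\{r(R)r(T)^\top\}$ equals $Q_0+O(\epsilon)$, and $\hat Q=Q+O_P(n^{-1/2})$.

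Put $\theta^\circ=(0,\theta_1,\dots,\theta_K)^\top$ and
$$x=Q^{-1}E\{r(R)u^\top X\},\qquad e=\xi+u^\top X-r(T)^\top x.$$
Then $x=O(\epsilon)$, $E\{r(R)e\}=0$, and $r(R)e-r(\eta)\xi$ is $O(\epsilon)$ in $L^2$. Hence
$$
\hat\theta-\theta^\circ-x=\hat Q^{-1}\mathbb E_m\{r(R)e\}=\mathbb E_m\varphi+o_P(n^{-1/2}). \tag{A.1}
$$

Assumption 2 bounds the eigenvalues of $V$ on both sides. The fourth moments of $\varphi$ are bounded, so Lyapunov's central limit theorem applies. Since $\hat e=\xi+u^\top X-r(T)^\top(\hat\theta-\theta^\circ)$, we have $\mathbb E_m\|r(R)\hat e-r(\eta)\xi\|^2=o_P(1)$. This gives $\hat V-V=o_P(1)$.

### A.2 The bias term

The variable $S=u^\top X-r(T)^\top x$ is orthogonal to $1,R,\dots,R^K$. The cumulant of $S$ with $k\le K$ copies of $R$ is a linear combination of $E(SR^i)$ for $i\le k$, so it vanishes. Since $\eta$ is independent of $X$, it follows that for $1\le k\le K$,
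$$
\sum_{j=1}^K\Gamma_{kj}x_j=\kappa_{k+1}(u,\delta,\dots,\delta),\qquad\Gamma_{kj}=\operatorname{cum}(T^j,\underbrace{R,\dots,R}_k). \tag{A.2}
$$

We use the formula of Leonov and Shiryaev (1959) for cumulants of products. It writes $\Gamma_{kj}$ as a sum over those partitions of $j$ copies of $T$ and $k$ copies of $R$ in which every block contains a $T$. Each partition contributes the product of the joint cumulants of its blocks.

A block with $h\ge2$ copies of $R$ has size at least three. The normal variable $\eta$ contributes nothing to its cumulant, which is therefore $O(\epsilon^h)$. Every other block is $O(1)$. There are three cases.

- If $j>k$, then $\Gamma_{kj}=O(1)$.
- If $j=k$, a partition either pairs each $T$ with an $R$ or has a block with $h\ge2$. Thus $\Gamma_{kk}=k!\operatorname{Cov}(T,R)^k+O(\epsilon^2)=k!\sigma^{2k}+O(\epsilon)$.
- If $j<k$, some block has $h\ge2$, so at most $j-1$ blocks have $h=1$. Thus $\Gamma_{kj}=O(\epsilon^{k-j+1})$.

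The matrix $(\Gamma_{kj}\epsilon^{j-k})$ therefore equals $\operatorname{diag}(k!\sigma^{2k})+O(\epsilon)$. Divide row $k$ of (A.2) by $\epsilon^{k+1}$ and regard $x_j/\epsilon^{j+1}$ as the unknowns. The right side is then bounded, and inversion gives
$$x_k=\kappa_{k+1}(u,\delta,\dots,\delta)/(k!\sigma^{2k})+O(\epsilon^{k+2}).$$
With (A.1), this proves (3). ∎

## B Proof that the cumulants are regular

### B.1 Proof of Theorem 2

We use two published results. Here $G$ denotes a standard normal vector.

*Talagrand's comparison theorem* (Talagrand, 1987; Vershynin, 2018, Section 8.6). There is a universal $C_0$ such that, in every dimension, if $Ee^{v^\top Z}\le e^{\|v\|^2/2}$ for all $v$, then $E\max_{t\in\mathcal T}t^\top Z\le C_0E\max_{t\in\mathcal T}t^\top G$ for every finite set $\mathcal T$.

*The inequality of Brascamp and Lieb (1976).* A law with a log-concave density relative to the standard normal law satisfies $\operatorname{Var}F\le E\|\nabla F\|^2$.

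The hypothesis gives $EZ=0$ and $E(ZZ^\top)\preceq I$. By Jensen's inequality, it is preserved when $Z$ is replaced by its conditional expectation given a finite $\sigma$-field. Such conditional expectations approximate $Z$ in $L^3$, and the $H_0$-regular tensors form a compact set. We may therefore assume that $Z$ takes finitely many values $z_i$, with probabilities $\mu_i>0$.

**Step 1: a comparison inequality.** Let $h_i$ be vectors and $\alpha_i$ numbers with $\sum_i\mu_i\alpha_i=0$. Put $\phi(g)=\max_i(h_i^\top g+\alpha_i)$. We claim that
$$
\sum_i\mu_ih_i^\top z_i\le C_0E\phi(G). \tag{B.1}
$$
Draw $I_1,\dots,I_\nu$ independently from $\mu$. The stacked vector $(z_{I_1},\dots,z_{I_\nu})$ satisfies the hypothesis of the comparison theorem. Apply it with
$$\mathcal T=\Big\{(h_{i_1},\dots,h_{i_\nu}):\sum_{t=1}^\nu\alpha_{i_t}\ge-\nu^{2/3}\Big\}.$$
This set is nonempty because some $\alpha_i\ge0$. The expected Gaussian maximum is at most $\nu E\phi(G)+\nu^{2/3}$.

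The other maximum is $O(\nu)$ in absolute value. By Chebyshev's inequality, $(h_{I_1},\dots,h_{I_\nu})\in\mathcal T$ with probability tending to one, and on that event the maximum is at least $\sum_th_{I_t}^\top z_{I_t}$. Dividing by $\nu$ and letting $\nu\to\infty$ proves (B.1).

**Step 2: the coupling.** Let $c_0=1/(2C_0)$ and
$$
\Psi(h,\alpha)=E\log\sum_i\mu_ie^{h_i^\top G+\alpha_i}-\sum_i\mu_i(c_0h_i^\top z_i+\alpha_i).
$$
This function is unchanged when one vector is added to every $h_i$, or one number to every $\alpha_i$. To minimize it, we may restrict to the subspace where $\sum_i\mu_ih_i=0$ and $\sum_i\mu_i\alpha_i=0$. On this subspace, (B.1) gives
$$\Psi\ge\log\min_i\mu_i+\tfrac12E\phi(G).$$
Here $\phi\ge0$, and $\phi$ vanishes identically only if $(h,\alpha)=0$. Since $E\phi(G)$ is continuous and positively homogeneous in $(h,\alpha)$, the function $\Psi$ is coercive on the subspace. It therefore has a global minimizer.

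At the minimizer, put
$$\pi_i(g)=\mu_ie^{h_i^\top g+\alpha_i}\Big/\sum_j\mu_je^{h_j^\top g+\alpha_j}.$$
Stationarity gives $E\pi_i(G)=\mu_i$ and $E\{G\pi_i(G)\}=c_0\mu_iz_i$. Given $G$, set $Z=z_i$ with probability $\pi_i(G)$. Then $Z$ has the required law and $E(G\mid Z)=c_0Z$. Each $\pi_i$ is log-concave, so the Brascamp–Lieb inequality applies to $G$ given $Z$.

**Step 3: the decomposition.** Write $G=c_0Z+N$ and $M=E(NN^\top\mid Z)$. Then $E(N\mid Z)=0$ and $0\preceq M\preceq I$. Expanding $E(G^{\otimes3})=0$ shows that $E(Z^{\otimes3})=\operatorname{Sym}A$, where
$$
A(v)=-3c_0^{-2}E\{(v^\top Z)M\}-c_0^{-3}E\{(v^\top N)NN^\top\}.
$$
These matrices are symmetric, so it remains to bound $\sum_l\|A(e_l)y\|^2$ for a unit vector $y$.

For the first term, $E(ZZ^\top)\preceq I$ implies $\|E(ZS)\|^2\le ES^2$ for every scalar variable $S$. Hence
$$\sum_l\|E(Z_lMy)\|^2=\sum_j\|E\{Z(My)_j\}\|^2\le E\|My\|^2\le1.$$
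For the second term, the corresponding sum is $\|E\{(y^\top N)NN^\top\}\|_F^2$. For symmetric $B$ with $\|B\|_F=1$, the Brascamp–Lieb inequality gives
$$
\big|E\{(y^\top N)N^\top BN\mid Z\}\big|\le(y^\top My)^{1/2}\operatorname{Var}(N^\top BN\mid Z)^{1/2}\le\{4\operatorname{tr}(B^2M)\}^{1/2}\le2.
$$
So that Frobenius norm is at most $2$, and we may take $H_0=3c_0^{-2}+2c_0^{-3}$. Applying the result to $Z=(X-EX)/\sqrt{2L}$ gives the last assertion. ∎

### B.2 Proof of Proposition 1

A flattening of $\kappa_j$ is its arrangement as a $p^i\times p^{j-i}$ matrix, with $1\le i<j$. For $A=\kappa_j$, the two norms in (4) are squared norms of flattenings. It is therefore enough to bound all flattenings. For independent blocks, they are block diagonal after zero rows and columns are removed. The blocks have bounded size and bounded entries, which proves that case.

In the Poincaré case, let $\psi(z)=\log Ee^{z^\top X}$. Let $P_j(x)$ be the $j$th derivative tensor of $e^{z^\top x-\psi(z)}$ at $z=0$. Then $EP_j(X)=0$ for $j\ge1$. For a symmetric tensor $B$,
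$$\partial_l\langle B,P_j(x)\rangle=j\langle B(e_l,\cdot),P_{j-1}(x)\rangle.$$
The Poincaré inequality and induction give $E\langle B,P_j(X)\rangle^2\le L^j(j!)^2\|B\|_F^2$. The same holds for any $B$, by symmetrizing it. Thus the $p^i\times p^j$ matrix $E(P_i\otimes P_j)$ has bounded operator norm.

These matrices have generating function $\exp\{\psi(z+w)-\psi(z)-\psi(w)\}$. Hence $E(P_i\otimes P_j)$ is a sum over the partitions of its $i+j$ slots in which every block meets both groups of slots. The one-block partition contributes a flattening of $\kappa_{i+j}$. Every other partition contributes a Kronecker product of flattenings of lower order, up to permutations of rows and columns. Induction on $i+j$ completes the proof. ∎

## C Proof of the rates in Theorem 3

### C.1 The initial fits

We show that $\|\tilde a-a\|+\|\tilde b-b\|\le C\epsilon$ with probability tending to one. We treat the outcome regression, with $Z=(T,\dots,T^K,X^\top)^\top$. The treatment regression is the same argument with $Z=X$.

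First, $\Omega=E(ZZ^\top)\succeq cI$. To see this, let $z=(\vartheta,\beta)$. By compactness, $\operatorname{Var}(\sum_j\vartheta_jT^j\mid X)\ge c\|\vartheta\|^2$ on an event $\{|a^\top X|\le C\}$ of probability at least $1/2$. So $\|z^\top Z\|_{L^2}\ge c\|\vartheta\|$. Also $L^{-1/2}\|\beta\|\le\|z^\top Z\|_{L^2}+C\|\vartheta\|$. These two bounds give the claim, and hence $\|z^\top Z\|_{L^4}\le C\|z^\top Z\|_{L^2}$.

Oliveira (2016) shows that, under this moment comparison, a $d$-dimensional sample Gram matrix is at least $1-C[\{d+\log(2/\alpha)\}/m]^{1/2}$ times its expectation, with probability at least $1-\alpha$. Take $d=C_2s$ for a large integer $C_2$, and take a union bound over supports. With probability tending to one, $\hat\Omega=\mathbb E_m(ZZ^\top)$ satisfies $z^\top\hat\Omega z\ge c\|z\|^2$ for all $d$-sparse $z$, where $c$ does not depend on $C_2$. Its diagonal is bounded with probability tending to one, by Bernstein's inequality for the coordinates of $X$ and Chebyshev's for the powers of $T$.

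For general $z$, we use Maurey's argument. Apply the sparse bound to the average of $d$ independent vectors, each equal to $\|z\|_1\operatorname{sign}(z_l)e_l$ with probability $|z_l|/\|z\|_1$. Taking expectations gives
$$
z^\top\hat\Omega z\ge c\|z\|^2-C\|z\|_1^2/(d-1). \tag{C.1}
$$

Bernstein's and Chebyshev's inequalities also show that the true coefficient vector is feasible for the Dantzig selector, with probability tending to one. Its error $z$ then satisfies $\|z\|_1\le2\sqrt{s+K}\|z\|$ and $z^\top\hat\Omega z\le2C_1\lambda\|z\|_1$. For large $C_2$, (C.1) yields $\|z\|\le C\epsilon$. Projection onto the $s$-sparse vectors at most doubles the error in the coefficients of $X$.

It follows that
$$
\|\tilde a-a\|_1+\|\tilde b-b\|_1=O_P(\sqrt s\,\epsilon),\qquad\max_{1\le j\le K}|\tilde\theta_j-\theta_j|=O_P(n^{-1/2}+\epsilon^2), \tag{C.2}
$$
where the second bound uses Theorem 1.

### C.2 The estimated cumulant

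For a variable with variance $v$, a median of means with $B\le m/2$ blocks has error at most $C(vB/m)^{1/2}$, with probability at least $1-e^{-B/8}$ (Lugosi and Mendelson, 2019, Theorem 2). We estimate at most $p^{Cs}$ moments, each from a variable of bounded variance. For large $C_1$, all the errors are at most $C\epsilon$ with probability tending to one. The same holds for the cumulants, which are fixed polynomials in bounded moments.

The true $\kappa_{k+1}$ is the symmetrization of an $H$-regular tensor. So $\operatorname{Sym}\hat A$ is within $C\epsilon$ of it on the net. By (4), an $H$-regular tensor is bounded by $H$ on unit vectors. Passing from the net to all sparse vectors therefore costs $O(1/n)$. For all $2s$-sparse $x_1,\dots,x_{k+1}$, we obtain
$$
|(\kappa_{k+1}-\operatorname{Sym}\hat A)(x_1,\dots,x_{k+1})|\le C\epsilon\prod_i\|x_i\|. \tag{C.3}
$$

### C.3 The matrix weights

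Condition on the first fold. The matrices $\mathcal A_l$ have dimension $d\le2p^K$. We show that the minimum of (5) is at most $C\lambda$ with probability tending to one.

We use Theorem 3.6 of Tropp (2012). For independent symmetric random matrices $S_i$ and $\vartheta>0$,
$$
P\Big\{\operatorname{eig}_{\max}\Big(\sum_iS_i\Big)\ge x\Big\}\le e^{-\vartheta x}\operatorname{tr}\exp\Big(\sum_i\log Ee^{\vartheta S_i}\Big). \tag{C.4}
$$
For copies of one matrix $S$, add the deterministic summand $-mES$ and use $\log B\preceq B-I$. This gives
$$
P\{\operatorname{eig}_{\max}(\mathbb E_mS-ES)\ge x\}\le d\exp\Big(-m\vartheta x+m\sum_{h\ge2}\frac{\vartheta^h\|ES^h\|}{h!}\Big). \tag{C.5}
$$

Let $F=\mathcal A(\Sigma^{-1}X)$, so that $E(FX_l)=\mathcal A_l$. For a unit vector $y$, let $v_1,\dots,v_d$ be the rows of the matrix whose columns are $\mathcal A_ly$. Then $y^\top F^2y=\sum_i(v_i^\top\Sigma^{-1}X)^2$ and $\sum_i\|v_i\|^2\le H^2$. The Cauchy–Schwarz inequality and Assumption 1 give
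$$
\|E(F^2|X_l|^h)\|\le C^{h+1}h!\qquad(h\ge0). \tag{C.6}
$$

Let $W^\circ$ be $F$ with all eigenvalues larger than $1/\lambda$ in absolute value set to zero. Spectral truncation of this kind is used by Minsker (2018). Since $\pm(F-W^\circ)X_l\preceq\lambda F^2|X_l|$, (C.6) gives
$$\|E(W^\circ X_l)-\mathcal A_l\|\le C\lambda.$$

For $S=\pm W^\circ X_l$ and $h\ge2$, (C.6) gives $\|ES^h\|\le\lambda^{2-h}C^hh!$. With $\vartheta=c\lambda$ and $c$ small, the series in (C.5) is at most $\lambda^2$. Take $x=C'\lambda$ with $C'$ large. Since $m\lambda^2\ge(\log p)/4$, a union bound over $l$ and the sign gives
$$\max_l\|\mathbb E_m(W^\circ X_l)-\mathcal A_l\|\le C\lambda$$
with probability tending to one.

For $S=(W^\circ)^2$ and $h\ge1$, we have $\|ES^h\|\le C\lambda^{2-2h}$. Taking $\vartheta=\lambda^2$ and a large constant $x$ in (C.5) gives $\|\mathbb E_m(W^\circ)^2\|\le C$ with probability tending to one.

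The weights $W_i^\circ$ thus make (5) at most $C\lambda$. Consequently the minimizing weights satisfy
$$
\max_l\|\mathbb E_m(WX_l)-\mathcal A_l\|\le C\lambda,\qquad\|\mathbb E_m(W^2)\|\le C. \tag{C.7}
$$

### C.4 The corrected fits and the final estimator

By definition,
$$
\mathcal B_Y-\mathcal A(b)=\sum_l(b-\tilde b)_l\{\mathbb E_m(WX_l)-\mathcal A_l\}+\mathbb E_m(W\xi)+\sum_{j=1}^K(\theta_j-\tilde\theta_j)\mathbb E_m(WT^j).
$$
The first term is $O_P(\lambda\sqrt s\,\epsilon)=O_P(\epsilon^2)$, by (C.2) and (C.7).

For the second term, condition also on the covariates of the second fold. The weights are then fixed, and $\log Ee^{\vartheta\xi_iW_i}\preceq L\vartheta^2W_i^2$. On the event (C.7), inequality (C.4) gives $P\{\|\mathbb E_m(W\xi)\|\ge x\}\le2de^{-cmx^2}$. So this term is $O_P(\lambda)$.

For the third term, $\|\mathbb E_m(WT^j)\|\le\|\mathbb E_m(W^2)\|^{1/2}(\mathbb E_mT^{2j})^{1/2}=O_P(1)$. By (C.2), the term is $O_P(n^{-1/2}+\epsilon^2)$.

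Thus $\|\mathcal B_Y-\mathcal A(b)\|=O_P(\lambda+\epsilon^2)$. The same bound holds for $\mathcal B_T-\mathcal A(a)$, with $\eta$ in place of $\xi$ and no third term.

The criterion (6) is therefore $O_P(1)$ at the true coefficient vector, and so also at its minimizer. The errors $\delta=a-\hat a$ and $u=b-\hat b$ are $2s$-sparse and satisfy
$$\|\delta\|+\|u\|=O_P(\epsilon),\qquad\|\hat A(\delta)\|+\|\hat A(u)\|=O_P(\lambda+\epsilon^2).$$
Every term of $\operatorname{Sym}\hat A(u,\delta,\dots,\delta)$ has $u$ or $\delta$ in the first slot of $\hat A$. With (C.3), this gives
$$
\kappa_{k+1}(u,\delta,\dots,\delta)=O_P(\lambda\epsilon^k+\epsilon^{k+2}).
$$

Assumption 3 gives $\lambda\le n^{-1/4}$. Since $k\ge2$ and $\epsilon\le1$, we have $\lambda\epsilon^k\le(n^{-1/2}\epsilon^{k+2})^{1/2}$. The cumulant is therefore $O_P(n^{-1/2}+\epsilon^{k+2})$. It is $o_P(n^{-1/2})$ when $\epsilon^{k+2}=o(n^{-1/2})$, that is, when $s\log p=o(n^{(k+1)/(k+2)})$. Theorem 1, applied on the third fold, proves (b).

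For (a), Theorem 2 lets us apply this argument with $k=2$ throughout $\mathcal P$. For the coefficients of degree three and higher, the cumulant in (3) is already $O_P(\epsilon^4)$. Both claims now follow from Theorem 1. ∎

## D Proof of the lower bounds in Theorems 4 and 5

The construction combines a sparse mixture, as in Cai and Guo (2017), with a hidden non-normal direction, as in Diakonikolas et al. (2017).

### D.1 The hypotheses

Fix $k\ge2$ and let $U\sim N(0,1)$. Define $q(x)=\mathrm{He}_k(x)$ for $|x|\le3\sqrt{\log n}$. Outside this interval, let $q$ equal the conditional mean of $\mathrm{He}_k(U)$ there. Then $Eq(U)=0$, all fixed moments of $q(U)$ are bounded, and
$$\sup|q|\le C(\log n)^{k/2},\qquad E\{q(U)-\mathrm{He}_k(U)\}^2=o(1/n).$$
Let $t,\tau>0$ be below a small constant, with $\tau\sup|q|\le1$.

Let $p'=\lfloor(p-1)/2\rfloor$. For a set $S\subset\{1,\dots,p'\}$ of size $s$, put
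$$v_S=s^{-1/2}\sum_{l\in S}e_{2l},\qquad w_S=s^{-1/2}\sum_{l\in S}e_{2l+1}.$$
Let $X^\circ$ have first coordinate $1$ and independent standard normal remaining coordinates. Let $\eta_0,\xi_0$ be further independent standard normal variables. Define $P_S$ by
$$
X=X^\circ+\tau q(v_S^\top X^\circ)w_S,\qquad T=tU_1+\sqrt{1-t^2}\,\eta_0,\qquad Y=tU_2+\xi_0,
$$
where $U_1=v_S^\top X$ and $U_2=w_S^\top X$.

This law satisfies (1) with $\theta=0$. The perturbation of $X^\circ$ is centered and has norm at most one, so $X$ is sub-Gaussian, and $\Sigma=I+O(\tau)$. Its cumulant $\kappa_{k+1}$ is supported on the span of $v_S,w_S$ and has bounded Frobenius norm, so it satisfies (4). Hence $P_S\in\mathcal P_k(H)$.

The law of $(T,Y)$ under $P_S$ does not depend on $S$. Under $P_0$, let $(T,Y)$ have this law, and let $X$ be an independent copy of $X^\circ$. Define $P_*$ from $P_0$ by adding to $Y$ the function
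$$g(T)=t\tau\,E_{P_S}\{\mathrm{He}_k(U_1)-q(U_1)\mid T\}.$$
Since $E_{P_S}\{\mathrm{He}_k(U_1)\mid T\}=t^k\mathrm{He}_k(T)$, we have
$$E_{P_*}(Y\mid X,T)=\tau t^{k+1}\mathrm{He}_k(T).$$
Given $(X,T)$, the outcome error under $P_*$ is a $N(0,1+t^2)$ variable plus an independent centered variable bounded by $2t$. Thus $P_*\in\mathcal P_k(H)$, with $a=0$, with $b$ a multiple of $e_1$, and with
$$
\theta_k(P_*)=\tau t^{k+1}. \tag{D.1}
$$
Because $Y$ contains the independent normal term $\xi_0$, the Kullback–Leibler divergence between $P_0$ and $P_*$ is at most $Eg(T)^2/2=o(1/n)$. So $P_0^n$ and $P_*^n$ are within $o(1)$ in total variation.

### D.2 Inner products of likelihood ratios

Let $\ell_S=dP_S/dP_0$, $J=|S\cap S'|$ and $\rho=J/s$. We claim that
$$
0\le x_{S,S'}:=E_{P_0}(\ell_S\ell_{S'})-1\le C(t^2\rho+\tau^2\rho^2). \tag{D.2}
$$

Let $P_{\rm ref}$ be the law under which $X$ is distributed as $X^\circ$, $T$ and $Y$ are standard normal, and all three are independent. In this subsection, unmarked expectations and norms refer to $P_{\rm ref}$. Write $\Lambda=dP_S/dP_{\rm ref}=\Lambda_1\Lambda_2$, where
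$$\Lambda_1=\exp\{\tau q(U_1)U_2-\tau^2q(U_1)^2/2\}$$
and $\Lambda_2$ is the ratio of the conditional densities of $(T,Y)$ given $X$. Then
$$|\log\Lambda_1|\le\tau|q(U_1)|(|U_2|+1)\le|U_2|+1,\qquad|\log\Lambda_2|\le Ct(1+U_1^2+U_2^2+T^2+Y^2).$$
For small $t$, these bounds and $|e^y-1|\le|y|e^{|y|}$ give
$$\|\Lambda_i^{\pm1}\|_{L^{16}}\le C,\qquad\|\Lambda_1-1\|_{L^8}\le C\tau,\qquad\|\Lambda_2-1\|_{L^8}\le Ct.$$

The density of $P_0$ is $\bar\Lambda=E(\Lambda\mid T,Y)$, and $\ell_S=\Lambda/\bar\Lambda$. By the Cauchy–Schwarz and Jensen inequalities, any $F$ satisfies
$$
E(F^2/\bar\Lambda)\le\|F\|_{L^4}^2\|1/\Lambda\|_{L^2}\le C\|F\|_{L^4}^2. \tag{D.3}
$$

Under $P_0$, condition on $(T,Y)$ and expand $\ell_S$ in Hermite polynomials of $(U_1,U_2)$. The constant term is $1$. Let $\omega_j$ be the squared $L^2(P_0)$ norm of the part of degree $j$. The pairs $(U_1,U_2)$ for $S$ and $S'$ are jointly normal with cross-covariance $\rho I_2$. Mehler's formula therefore gives $x_{S,S'}=\sum_{j\ge1}\rho^j\omega_j$. By (D.3),
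$$\sum_{j\ge1}\omega_j=E\{(\Lambda-\bar\Lambda)^2/\bar\Lambda\}\le C(t+\tau)^2.$$
Since $E(\Lambda_1U_i)=0$ for $i=1,2$, (D.3) also gives
$$
\omega_1=\sum_{i=1}^2E\Big[E\{\Lambda_1(\Lambda_2-1)U_i\mid T,Y\}^2\big/\bar\Lambda\Big]\le Ct^2.
$$
These two bounds prove (D.2).

Let $\bar P$ be the average of $P_S^n$ over a uniformly chosen $S$, and put $\beta=1/2-\gamma$. For independent uniform $S,S'$, the overlap $J$ is hypergeometric. Its moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). Hence
$$
E(p^{\beta J})\le(1+sp^\beta/p')^s\le\exp(3p^{-\beta})\to1. \tag{D.4}
$$

### D.3 Proof of Theorem 4

Take $t=\tau=c\epsilon_*$. For small $c$ we have $\tau\sup|q|\le1$, and (D.2) gives $nx_{S,S'}\le\beta J\log p$. By (D.4),
$$1+\chi^2(\bar P,P_0^n)=E(1+x_{S,S'})^n\le E(p^{\beta J})\to1.$$
So $\bar P$ and $P_*^n$ are within $o(1)$ in total variation. By (D.1), their values of $\theta_k$ are $0$ and $(c\epsilon_*)^{k+2}$. Under some law in the class, any estimator therefore errs by at least half this difference with probability at least $1/2-o(1)$.

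For $k=1$, take $\tau=0$, $t=c\epsilon_*$ and $Y=tU_1+\xi_0$. Section D.2 applies with $\Lambda_1=1$. Now $P_0$ itself lies in $\mathcal P$ and has $\theta_1=t^2$, so the same argument gives the bound $\epsilon_*^2$.

For the term $n^{-1/2}$, take $X=X^\circ$, $a=b=0$ and standard normal errors. Compare $\theta=0$ with $\theta=cn^{-1/2}e_k$. The Kullback–Leibler divergence between the two samples is $c^2E(T^{2k})/2$, so their total variation distance is at most $1/4$ for small $c$. Using whichever of the two constructions gives the larger separation proves the theorem. ∎

### D.4 Proof of Theorem 5

Take $t=c\epsilon$ and $\tau=c(\log n)^{-k/2}$. For (a), compare the estimator with $\tau t^{k+1}/2$. By (D.1), this distinguishes $\bar P$ from $P_*^n$, and hence from $P_0^n$.

For (b), expand $\prod_{i=1}^n\ell_S(X_i,T_i,Y_i)$ into products of the centered factors $\ell_S-1$. Orthogonal projection onto the statistics of order $D$ keeps the products with at most $D$ factors. The projection of $d\bar P/dP_0^n$ thus has squared norm
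$$N_D=E\sum_{j=0}^D\binom njx_{S,S'}^j.$$
By the Cauchy–Schwarz inequality,
$$|E_{\bar P}F-E_{P_0^n}F|\le(N_D-1)^{1/2}\{\operatorname{Var}_{P_0^n}(F)\}^{1/2}.$$

Put $J_0=s^2\log p/n$ and suppose $D\le\beta J_0/2$. If $J\le J_0$, then $\rho\le\epsilon^2$, and (D.2) again gives $nx_{S,S'}\le\beta J\log p$ for small $c$. The sum inside $N_D$ is then at most $(1+x_{S,S'})^n\le p^{\beta J}$.

If $J>J_0$, use $x_{S,S'}\le1$. The sum is then at most $(n+1)^D\le p^{2D}\le p^{\beta J}$. In both cases the same bound holds, so $N_D\to1$ by (D.4). ∎
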